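\documentclass[12pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Loss}{\mathcal L}
\newcommand{\op}{\mathrm{op}}

\title{\Large Rotate-Then-Rescale: A Diagonal Approach to the Convergence of NormPre}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
NormPre is a matrix optimizer that normalizes the rows of its update and then
preconditions the spectrum. Gong, Gan, Teng and Liu proved its
$\mathcal O(T^{-1/2})$ convergence through three lemmas, treating the
preconditioner as a matrix that mixes the rows. We observe that the mixing
disappears in the right singular basis, where both variants of NormPre only
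rescale orthogonal columns. In this \emph{\textbf{Rotate-Then-Rescale}} view,
the theorem reduces to a one-line estimate for a single row, which follows from
a weighted average and Pythagoras' theorem. The proof keeps the original
hypotheses and constants and uses no semidefinite or trace inequalities. One
more term in the same line gives the guarantee for the sketched variant under a
weaker accuracy condition.
\end{abstract}

\section{Introduction}

Many recent optimizers for language models act on whole weight matrices. Muon
orthogonalizes the update~\citep{jordan}, while MANO and RMNP normalize its rows
or columns~\citep{mano,rmnp}. NormPre~\citep{gong} combines the two operations.
It subtracts a radial term from each row of the gradient, normalizes the rows to
obtain a matrix $\Psi$, and sets either all singular values of $\Psi$
(NormPre-G) or a few leading ones (NormPre-L) to one. The main theorem of that
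paper gives an $\mathcal O(T^{-1/2})$ rate for both variants in the
deterministic setting without momentum.

The work in its proof comes from the interaction of two matrices acting on the
left of $\Psi$: the diagonal matrix $D$ of row lengths and the preconditioner
$P$. They need not commute, and diagonalizing $P$ destroys the rows in which the
hypotheses are stated. However, the update $\Theta$ has two descriptions,
\[
\underbrace{\Theta=P\Psi}_{\text{Row-Mixing Representation}},\qquad
\underbrace{\Theta V=(\Psi V)\operatorname{Diag}(s_1,\dots,s_n)}_{\text{Column-Scaling Representation}},
\]
where $V$ is the orthogonal matrix of right singular vectors of $\Psi$.
Multiplication by $V$ rotates all rows together and preserves their lengths and
angles. This suggests a question:
\begin{center}
\textbf{\emph{Can NormPre be analyzed as a diagonal method, one row at a time?}}
\end{center}
It can, with no loss in the bound. We make three contributions.

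\textbf{(a) The Rotate-Then-Rescale View.}\quad
\textbf{\textit{Conceptually}}, we use a rotation that leaves every hypothesis
unchanged to replace the preconditioner by a list of scalars
(Section~\ref{sec:geometry}).

\textbf{(b) A Single-Row Proof.}\quad
\textbf{\textit{Technically}}, we prove the full convergence theorem for both
variants from one chain of inequalities, with no auxiliary lemmas
(Theorem~\ref{thm:main} and Appendix~\ref{app:exact}).

\textbf{(c) A Sharper Sketch Guarantee.}\quad
\textbf{\textit{Quantitatively}}, the same chain tolerates a sketching error
larger by a factor $1/\gamma$, where $\gamma\le1$ is the angle constant of the
theorem (Corollary~\ref{cor:sketch}).

\section{Geometric Foundations of Rotate-Then-Rescale}\label{sec:geometry}

We recall the iteration (Section~\ref{sec:iteration}) and then put it in
diagonal form (Section~\ref{sec:rotation}). Rows of an $m\times n$ matrix are
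regarded as vectors in $\mathbb R^n$, and $\|\cdot\|$ is the Euclidean norm. We
describe the row orientation. The column orientation is the same iteration
applied to the loss $W\mapsto\Loss(W^\top)$, which only exchanges $m$ and $n$.

\subsection{Normalized Updates and Row Mixing}\label{sec:iteration}

Let $w_i$ and $g_i$ be the rows of $W\in\mathbb R^{m\times n}$ and
$G=\nabla\Loss(W)$. NormPre forms
\[
x_i:=g_i-\langle g_i,w_i\rangle w_i,\qquad \psi_i:=x_i/\|x_i\|.
\]
As in \citet{gong}, the normalization is assumed to be well defined, that is,
$x_i\ne0$. Let $\Psi$ have rows $\psi_i$, and let $u_1,\dots,u_m$ be orthonormal
eigenvectors of $\Gamma:=\Psi\Psi^\top$ with eigenvalues $\sigma_j^2$, where
$\sigma_1\ge\dots\ge\sigma_m\ge0$. One step is
\begin{equation}\label{eq:step}
W\leftarrow W-\eta\Theta,\qquad \Theta:=P\Psi,\qquad
P:=I+\sum_{j\in\mathcal C}(\sigma_j^{-1}-1)\,u_ju_j^\top .
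\end{equation}
\textbf{NormPre-G} assumes $\sigma_m>0$ and takes $\mathcal C=\{1,\dots,m\}$, so
that $P=\Gamma^{-1/2}$. \textbf{NormPre-L (Exact)} has a budget $r$ and takes
$\mathcal C=\{j: j\le r,\ \sigma_j>1\}$. For the latter, $\Psi$ may have any
shape and rank, and $\mathcal C$ may be empty.

\subsection{Rotation and Column Scaling}\label{sec:rotation}

Complete $U=[u_1,\dots,u_m]$ to a full singular value decomposition
$\Psi=U\Sigma V^\top$, with $V$ orthogonal of order $n$. Set $s_j:=1/\sigma_j$
for $j\in\mathcal C$ and $s_j:=1$ otherwise. Column $j$ of $\Psi V$ is
$\sigma_ju_j$ (or zero if $j>m$), and $P$ multiplies it by $s_j$. This proves
the following.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Column-Scaling Representation of NormPre.}
\emph{When all rows are written in the orthonormal basis $V$, the columns of
$\Psi$ are mutually orthogonal and}
\begin{equation}\label{eq:diagonal}
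\Theta=\Psi S,\qquad S:=\operatorname{Diag}(s_1,\dots,s_n).
\end{equation}
\emph{The columns indexed by $\mathcal C$ are scaled to unit length, and the
others are left alone.}
\end{minipage}}
\end{center}

In particular, row $i$ of $\Theta$ is $\theta_i=S\psi_i$. The basis serves only
to evaluate lengths and inner products within one step. It may therefore change
from step to step, and no symmetry of $\Loss$ is required.

\section{Convergence of NormPre}\label{sec:result}

We now state the result, which is Theorem~1 of \citet{gong}. A subscript $t$
marks a quantity computed at the iterate $W_t$.

\begin{theorem}[Convergence without Momentum]\label{thm:main}
Let $\Loss\ge\Loss_{\inf}$ be $L$-smooth in the Frobenius norm, and put
$\Delta_0:=\Loss(W_0)-\Loss_{\inf}$. Run either variant of
Equation~\ref{eq:step} in a fixed orientation with $\eta=C/\sqrt{T+1}$, where
$C>0$. Write $\phi_{t,i}:=\angle(g_{t,i},w_{t,i})$,
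$\phi'_{t,j,i}:=\angle(\psi_{t,j},w_{t,i})$ and
\[
\nu_t:=\max_i\frac{\|g_{t,i}-x_{t,i}\|}{\|x_{t,i}\|},\qquad
\chi_t:=\begin{cases}
\sigma_{t,1}/\sigma_{t,m}&\text{for NormPre-G},\\
\sigma_{t,1}&\text{for NormPre-L (Exact)}.
\end{cases}
\]
If constants $\gamma,\epsilon>0$ and $\gamma'$ satisfy
\[
\sin\phi_{t,i}\ge\gamma,\qquad
\Bigl(\sum_j\cos^2\phi'_{t,j,i}\Bigr)^{1/2}\le\gamma',\qquad
\nu_t\gamma'\chi_t\le1-\epsilon
\]
for every row $i$ and every $0\le t\le T$, then
\begin{equation}\label{eq:rate}
\min_{0\le t\le T}\|\nabla\Loss(W_t)\|_F\le\frac1{\sqrt{T+1}}
\left(\frac{\Delta_0\max\{m,n\}^{1/2}}{\epsilon\gamma C}
+\frac{LC\max\{m,n\}^{3/2}}{2\epsilon\gamma}\right).
\end{equation}
\end{theorem}

\begin{remark}
The diagonal form explains the condition $\nu\gamma'\chi\le1-\epsilon$. Every
scale factor $s_j$ lies between $1/\sigma_1$ and $\chi/\sigma_1$. By the lower
bound, $x_i$ contributes at least $\|x_i\|/\sigma_1$ to
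$\langle g_i,\theta_i\rangle$. By the upper bound, the radial term $g_i-x_i$
costs at most $\nu\gamma'\chi$ times that amount. As in the original theorem,
the iteration has exact gradients and omits momentum, RMS scaling and weight
decay. The proof is in Appendix~\ref{app:exact}, and the sketched variant is
treated in Appendix~\ref{app:sketch}.
\end{remark}

\section{Comparisons of the Two Proofs}\label{sec:comparison}

Table~\ref{tab:comparison} lists the steps of the original proof and their
replacements. There, $D=\operatorname{Diag}(\|x_i\|)$ and $X=D\Psi$.

\begin{table}[ht]
\centering\small
\caption{\textbf{Tools used at each step.} Numbers in the middle column refer to
\citet{gong}.}\label{tab:comparison}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{>{\raggedright\arraybackslash}p{0.15\linewidth}
>{\raggedright\arraybackslash}p{0.50\linewidth}
>{\raggedright\arraybackslash}p{0.25\linewidth}}
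\toprule
Step & Original proof & After the rotation\\
\midrule
Length of $x_i$ & Lemma 1: expansion into tangent and radial components
& Distance to a line\\
Main term & Lemma 2(a,c): common eigenbasis of $P$ and $\Gamma$; the order
$P\Gamma\succeq\lambda_{\min}(P)\Gamma$; the identity
$\langle X,\Theta\rangle_F=\operatorname{tr}(DP\Gamma)$; a trace inequality
against $D$ & A weighted average of the $s_j$\\
Update size & Lemma 2(b): spectrum of $P\Gamma P$ & Column lengths\\
Radial term & Lemma 3: operator-norm estimate, converted to a relative error
through Lemma 2(a) and the condition number of $P$ & Pythagoras' theorem\\
Sketch error & Corollary 1: duality of the nuclear and operator norms
& One more term in the row estimate\\
\bottomrule
\end{tabular}
\end{table}

\textit{(a) What is removed.}
The row scales and the preconditioner no longer interact, because $\|x_i\|$ is a
common scalar factor in the estimate for row $i$. The matrices $D$, $P$ and
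$\Gamma$ do not appear in Appendix~\ref{app:exact} at all, so no inequality
between their products is needed. The relative-error bound is also unnecessary,
since the radial term is subtracted within its own row.

\textit{(b) What is retained.}
The splitting of $g_i$ into $x_i$ and a radial term is that of \citet{gong}. So
are the elementary bounds $\sigma_1\le\sqrt m$, $\|\Theta\|_F^2\le m$ and
Equation~\ref{eq:angles}, all of which we prove again. Both arguments end with
the standard telescoping sum.

\section{Related Work}

\textbf{Normalization and Orthogonalization.}\quad
The condition $\sin\phi\ge\gamma$ already appears in the analysis of
MANO~\citep{mano}, which has no spectral step. \citet{rmnp} analyze row
normalization with momentum. \citet{muoneq} prove a stochastic guarantee for row
normalization followed by orthogonalization, and \citet{zhanglin} give upper and
lower bounds for NorMuon, which normalizes afterwards. These last two methods
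have neither the radial term nor the localized preconditioner of NormPre.

\textbf{Rotated Coordinates.}\quad
Viewing a matrix optimizer as a diagonal one in a suitable basis is an
established idea. \citet{soap} interpret Shampoo as Adafactor in the eigenbasis
of its preconditioner. \citet{bernstein} note that Shampoo without accumulation
returns the polar factor, and \citet{eschenhagen} record the one-sided version.
Equation~\ref{eq:diagonal} is an elementary identity of this kind, and we claim
no novelty for it.

\textbf{Closely Relevant Work.}\quad
The optimizer, Theorem~\ref{thm:main} and the only earlier proof of it that we
know are due to \citet{gong}. The viewpoint nearest to ours is that of
\citet[Section~3.3]{lausu}. They write spectral updates as right multiplications,
show that these and row normalization are equivariant under right orthogonal
transformations, and study their compositions. Our contribution is to apply this
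symmetry to the hypotheses of Theorem~\ref{thm:main}, which reduces both the main
term and the radial term to scalar comparisons.

\section{Conclusion}

In the right singular basis, NormPre normalizes rows and then rescales orthogonal
columns. Its convergence theorem follows from bounds on the scale factors and an
estimate for one row. The argument does not address momentum or stochastic
gradients, nor whether the angle conditions hold during training.

\newpage
\appendix
\section{Proofs}

Besides Equation~\ref{eq:diagonal}, we use only the standard inequality for an
$L$-smooth function \citep[Lemma~1.2.3]{nesterov}:
$\Loss(W+H)\le\Loss(W)+\langle\nabla\Loss(W),H\rangle_F+\frac L2\|H\|_F^2$.

\subsection{Convergence of NormPre-G and NormPre-L (Exact)}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a step, drop the index $t$, and work in the basis of
Equation~\ref{eq:diagonal}.

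\textbf{We first read off the column scales.}
Since $\Psi$ has unit rows, $\sigma_1^2+\dots+\sigma_m^2=m$, and so
$\sigma_m\le1\le\sigma_1\le\sqrt m$. Hence every $s_j$ lies in
$[1/\sigma_1,\chi/\sigma_1]$, the right endpoint being $1/\sigma_m$ for NormPre-G
and $1$ for NormPre-L. Also $\|\Theta\|_F^2\le m$, because NormPre-G has $m$
nonzero columns, each of unit length, and NormPre-L only shortens columns of
$\Psi$.

\textbf{We next estimate one row.}
The vector $y:=g_i-x_i$ lies on the line $\mathbb Rw_i$. The distance from $g_i$
to this line is $\|g_i\|\sin\phi_i$, and the entries of $\Psi y$ are
$\pm\|y\|\cos\phi'_{j,i}$. The hypotheses therefore give
\begin{equation}\label{eq:angles}
\|x_i\|\ge\gamma\|g_i\|,\qquad \|\Psi y\|\le\gamma'\|y\|\le\nu\gamma'\|x_i\|.
\end{equation}
The number $\langle\psi_i,S\psi_i\rangle$ is a weighted average of the $s_j$, so
it is at least $1/\sigma_1$. The columns of $\Psi$ are orthogonal, so Pythagoras'
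theorem gives $\|\Psi Sy\|\le(\chi/\sigma_1)\|\Psi y\|$. Since
$g_i=\|x_i\|\psi_i+y$ and $\theta_i=S\psi_i$,
\begin{equation}\label{eq:row}
\boxed{\;
\langle g_i,\theta_i\rangle
=\|x_i\|\langle\psi_i,S\psi_i\rangle+(\Psi Sy)_i
\ \ge\ \frac{1-\nu\gamma'\chi}{\sigma_1}\,\|x_i\|
\ \ge\ \frac{\epsilon\gamma}{\sqrt m}\,\|g_i\|.\;}
\end{equation}

\textbf{Finally, we sum over rows and steps.}
As $\sum_i\|g_i\|\ge\|G\|_F$, smoothness and Equation~\ref{eq:row} yield
\[
\frac{\eta\epsilon\gamma}{\sqrt m}\,\|\nabla\Loss(W_t)\|_F
\le\Loss(W_t)-\Loss(W_{t+1})+\frac{L\eta^2m}{2}.
\]
The loss differences for $t=0,\dots,T$ add up to at most $\Delta_0$, so averaging
gives
\[
\min_{0\le t\le T}\|\nabla\Loss(W_t)\|_F
\le\frac{\sqrt m}{\epsilon\gamma}
\left(\frac{\Delta_0}{\eta(T+1)}+\frac{L\eta m}{2}\right).
\]
With $\eta=C/\sqrt{T+1}$ and $m\le\max\{m,n\}$, Equation~\ref{eq:rate} follows.
\end{proof}

\subsection{Convergence of NormPre-L (Sketch)}\label{app:sketch}

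The sketched variant steps along $\widehat\Theta:=\widehat P\Psi$, where
$\widehat P=I+\sum_j(\widehat\sigma_j^{-1}-1)\widehat u_j\widehat u_j^\top$ is
built from orthonormal approximate eigenvectors $\widehat u_j$ and estimates
$\widehat\sigma_j>1$. In particular, $\|\widehat P\|_{\op}\le1$. Let $P$ be the
exact NormPre-L preconditioner of the same $\Psi$.

\begin{corollary}[Convergence with Sketching]\label{cor:sketch}
Let the hypotheses of Theorem~\ref{thm:main} for NormPre-L hold along the
sketched iterates, with the same step size, and put
$\bar\lambda:=\max_{0\le t\le T}\sigma_{t,1}^2$. If
$\|\widehat P_t-P_t\|_{\op}\le\delta$ for $0\le t\le T$ and
$\delta\bar\lambda<\epsilon$, then Equation~\ref{eq:rate} holds with
$\epsilon-\delta\bar\lambda$ in place of $\epsilon$.
\end{corollary}

\begin{remark}
Corollary~1 of \citet{gong} requires $\delta\bar\lambda<\epsilon\gamma$ and has
$\epsilon\gamma-\delta\bar\lambda$ in the denominators. Here the denominators
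contain $\epsilon\gamma-\gamma\delta\bar\lambda$. Since $\gamma\le1$,
Corollary~\ref{cor:sketch} implies their statement.
\end{remark}

\begin{proof}
In the notation of Appendix~\ref{app:exact},
$\widehat\Theta g_i=\Theta x_i+(\widehat P-P)\Psi x_i+\widehat P\Psi y$. Take the
$i$-th entry, and use
$(\Theta x_i)_i=\|x_i\|\langle\psi_i,S\psi_i\rangle\ge\|x_i\|/\sigma_1$,
$\|\Psi\|_{\op}=\sigma_1=\chi$ and Equation~\ref{eq:angles}. Row $i$ of
$\widehat\Theta$ then satisfies
\[
\langle g_i,\widehat\theta_i\rangle
\ge\Bigl(\frac1{\sigma_1}-\delta\sigma_1-\nu\gamma'\Bigr)\|x_i\|
\ge\frac{\epsilon-\delta\bar\lambda}{\sigma_1}\,\|x_i\|
\ge\frac{(\epsilon-\delta\bar\lambda)\gamma}{\sqrt m}\,\|g_i\|.
\]
This is Equation~\ref{eq:row} with $\epsilon-\delta\bar\lambda$ in place of
$\epsilon$. Since $\|\widehat\Theta\|_F^2\le\|\Psi\|_F^2=m$, the final summation
in Appendix~\ref{app:exact} applies unchanged.
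\end{proof}

\end{document}
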